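# THE COMPLEXITY OF A KERNEL-FUNCTION INTERIOR-POINT ALGORITHM WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse the large-update kernel-function algorithm for linear optimization when each step size minimizes the proximity function along the search direction. For the double-exponential kernel of Cho, Cho and Lee with $p=\Theta(\log n)$ and $q=1$, we obtain an $\mathcal O(\sqrt n(\log n)^{3/4}\log(n/\epsilon))$ iteration bound in place of $\mathcal O(\sqrt n\log n\log(n/\epsilon))$. Even the dimension-free choice $p=q=1$ improves on the latter bound. The exponent $3/4$ is sharp. For the value of $p$ recommended by those authors, threshold $\tau=n$, any fixed update parameter $\theta\le1/3$ and large $n$, we construct a problem and a starting point for which one barrier update takes $\Omega(\sqrt n(\log n)^{3/4}/\log\log n)$ iterations.

*Mathematics subject classification*: primary 90C05; secondary 90C51.

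*Keywords and phrases*: primal-dual interior-point method, kernel function, exact line search, complexity, lower bound.

## 1. Introduction

We consider the linear optimization (LO) problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$.

Peng, Roos and Terlaky [7] reduced the iteration bound of large-update interior-point methods (IPMs) to $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ by using self-regular kernel functions such as

$$\psi(t)=\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1},\qquad q=\Theta(\log n).\tag{1.2}$$

Bai, El Ghami and Roos [3] turned the analysis into a general scheme. Amini and Haseli [2] reached the same bound with an exponential barrier term, and Cho, Cho and Lee [4] reached it with

$$\psi(t)=\frac{t^2-1}2+\frac{e^{p(g(t)-1)}-1}{pq},\qquad g(t)=e^{q(1/t-1)},\quad p,q\ge1.\tag{1.3}$$

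The question of which kernel functions can match or improve this bound is posed in [4]. To our knowledge, no better bound has been published for these algorithms. Ai and Zhang [1] obtained $\mathcal O(\sqrt n\log(n/\epsilon))$ in a wide neighbourhood, but with a different direction and step rule.

The scheme of [3] estimates the progress made by one small *default step*. A line search does at least as well, but the scheme gives it no further credit. We determine what the line search is worth. Our results for large-update methods are as follows.

1. With exact line search, or a sufficiently accurate one, the bound is $\mathcal O(\sqrt n(\log n)^{3/4}\log(n/\epsilon))$ for (1.2), and for (1.3) with $p=\Theta(\log n)$, $q=1$. For (1.3) with $p=q=1$ there is an extra factor $(\log\log n)^{7/4}$ (Theorem 4.5).
2. For (1.3) with $p=\log(1+2\sqrt{2n})$ and $q=1$, the bound per barrier update is attained up to a factor $\log\log n$, when $\tau=n$ and $\theta\le1/3$ (Theorem 5.4). Thus a power of $\log n$ belongs to the algorithm itself.
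3. With the default step and $\tau=n$, the bound of [4] is attained on every problem once $\epsilon/n$ is small. No dimension-free kernel of the class in Section 3 achieves that bound with this step (Proposition 5.5).

In particular, the question in [4] has a positive answer, given by the kernel introduced there.

The upper bound examines two consecutive iterations. Its starting point is the classical fact that exact line search makes successive gradients orthogonal in steepest descent. The analogous identity here shows that a poor step must end at a point with a large gradient, so that the next step is good. The lower bound chooses the directions first and the matrix afterwards, in the manner of the resisting oracles of Nemirovski and Yudin [6]. Lower bounds for other IPMs were given by Powell [8], Todd and Ye [9], and Mut and Terlaky [5].

Section 2 describes the algorithm, and Section 3 collects properties of the kernel functions. Sections 4 and 5 contain the upper and lower bounds.

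Operations on vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, $v_{\min}$ is the least component of $v$, and $(t)_+=\max\{t,0\}$. Logarithms are natural. We assume throughout that $\tau\ge1$ and $0<\epsilon\le n/2$.

## 2. Preliminaries

Let $(x,y,s)$ be strictly feasible for (1.1), and let $\mu>0$. Put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2.1}$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy

$$d_x+d_s=-\nabla\Psi(v),\qquad d_x^Td_s=0.\tag{2.2}$$

For step sizes $\alpha\ge0$ that keep $x$ and $s$ positive, define

$$v(\alpha)=\sqrt{(v+\alpha d_x)(v+\alpha d_s)},\qquad f(\alpha)=\Psi(v(\alpha))-\Psi(v).$$

*Exact line search* takes the minimizer of $f$. More generally, we call $\alpha$ *accurate* if

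$$f(\alpha)\le\tfrac12\min f\qquad\text{and}\qquad|f'(\alpha)|\le\tfrac12\Psi(v).\tag{2.3}$$

These conditions are of the strong Wolfe type, and the minimizer satisfies them.

**Primal-dual algorithm with line search**

> Input: $\tau$, $\epsilon$, $\theta\in(0,1)$, $\mu=1$, and a strictly feasible point with $\Psi(v)\le\tau$.
>
> While $n\mu\ge\epsilon$:
>> set $\mu:=(1-\theta)\mu$;
>>
>> while $\Psi(v)>\tau$: solve (2.1), choose an accurate $\alpha$, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

This is the generic algorithm of [3, 4] with its step rule specified. An *iteration* is one solution of (2.1). The method is a *large-update* method if $\theta$ is constant and $\tau=\mathcal O(n)$.

## 3. The kernel functions

We call $\psi$ *admissible* if $\psi(1)=0$ and $\psi'(t)=t-\omega(t)$, where $\omega$ is positive, convex and continuously differentiable on $(0,\infty)$, $\omega(1)=1$, and $t\omega(t)$ is nonincreasing.

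For (1.2), $\omega(t)=t^{-q}$ with $q>1$. For (1.3),

$$\omega(t)=e^{p(g(t)-1)}g(t)t^{-2},\qquad \psi''(t)=1+\omega(t)t^{-2}\bigl(pqg(t)+q+2t\bigr),\tag{3.1}$$

and $\psi''$ is decreasing. Both kernels are therefore admissible. From now on $\psi$ is admissible, and we write $\phi(w)=\psi(\sqrt w)$.

LEMMA 3.1. *The following hold.*

(i) *$\psi''$ is nonincreasing and exceeds $1$, and $(t-1)^2/2\le\psi(t)\le\psi'(t)^2/2$.*

(ii) *$\psi(\sqrt{t_1t_2})\le(\psi(t_1)+\psi(t_2))/2$.*

(iii) *$\phi$ is convex and $\phi'<1/2$.*

(iv) *$\lambda(t):=t\psi'(t)/(t^2-1)\ge1$ for $t\ne1$, and $\psi(t)\ge(t^2-1)/2-\log t$.*

(v) *If $\Psi(v)>0$, then $f$ is strictly convex and has a minimizer $\alpha>0$, at which $f'(\alpha)=0$.*

PROOF. Since $\omega'\le-\omega/t<0$ and $\omega$ is convex, the claims about $\psi''$ hold. Integration gives the rest of (i). Part (ii) holds because $t\psi'(t)$ is increasing, and (iii) because $\phi'(t^2)=(1-\omega(t)/t)/2$. For (iv), compare $t\omega(t)$ with $1$ and integrate.

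For (v), $\|v(\alpha)\|^2$ is affine in $\alpha$ by (2.2). Each $v_i(\alpha)$ is concave, and at least one is constant on no interval. Since $\psi(t)-t^2/2$ is strictly convex and decreasing, $f$ is strictly convex. Also $f'(0)<0$. At the right end of the domain of $f$, some $v_i(\alpha)$ tends to $0$ or to $\infty$, so $f\to\infty$ by (iv). □

If $\Psi(v)\le\tau$, then $\|v\|\le\sqrt n+\sqrt{2\tau}$ by (i). As $\psi(t)-t^2/2$ decreases, the value of $\Psi$ after an update of $\mu$ is at most

$$\bar\Psi:=\tau+\frac{\theta(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)},$$

as in [4, Theorem 3.8]. For large-update methods, $\bar\Psi=\Theta(n)$.

We measure the steepness of the kernel by numbers $r\in(0,1)$ and $\kappa$ such that

$$\psi(r)\ge3\bar\Psi,\qquad \psi''(t)\le\kappa\max\{1,|\psi'(t)|\}\quad(r\le t\le1).\tag{3.2}$$

Then $\kappa\ge\psi''(1)>1$, and $v_{\min}>r$ whenever $\Psi(v)\le\bar\Psi$.

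LEMMA 3.2. *Condition (3.2) holds with the following values.*

(i) *For (1.2), $r=(1+4(q-1)\bar\Psi)^{-1/(q-1)}$ and $\kappa=1+2q/r$.*

(ii) *For (1.3), $r=1/X$ and $\kappa=9q(p+\Lambda)X^2$, where*
$$\Lambda=\log(1+4pq\bar\Psi),\qquad X=1+q^{-1}\log(1+\Lambda/p).$$

PROOF. In both cases the barrier term equals $4\bar\Psi$ at $r$, so $\psi(r)\ge4\bar\Psi-1/2\ge3\bar\Psi$. On $(0,1]$ we have $\omega\le2\max\{1,|\psi'|\}$. For (i), use $\psi''=1+q\omega/t$. For (ii), use (3.1) and $pg(t)\le pg(r)=p+\Lambda$. □

## 4. Complexity analysis

Consider an iterate with $1<\Psi:=\Psi(v)\le\bar\Psi$. Put $G=\|\nabla\Psi(v)\|$ and $D^*=-\min f$. By Lemma 3.1(i), $G\ge\sqrt{2\Psi}>1$. We begin with the usual one-step estimate [3, 7], expressed in terms of $\kappa$.

LEMMA 4.1. *We have $D^*\ge G/(8\kappa)$.*

PROOF. Let $t=\min\{v_{\min},1\}$. Integrating (3.2) gives $|\psi'|\le\kappa(1+\psi)$ on $[r,1]$. Hence both $\log(1+\psi)$ and $\log\max\{1,|\psi'|\}$ are $\kappa$-Lipschitz there. Since $1+\psi(r)\ge2(1+\psi(t))$, it follows that $t-r\ge(\log2)/\kappa$, and then that

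$$\psi''\bigl(t-1/(2\kappa)\bigr)\le2\kappa\max\{1,|\psi'(t)|\}\le2\kappa G.$$

By (2.2), $\|d_x\|^2+\|d_s\|^2=G^2$. For $\alpha\le1/(2\kappa G)$, Lemma 3.1(i), (ii) and Taylor's theorem give

$$f(\alpha)\le\tfrac12\bigl(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s)\bigr)-\Psi\le-\tfrac12\alpha G^2+\tfrac12\kappa G^3\alpha^2.$$

Take $\alpha=1/(2\kappa G)$. □

This lemma alone yields $\mathcal O(\kappa\bar\Psi^{1/2})$ iterations per update. To improve on it, we pass to the variables $w=v^2$. For $\alpha$ in the domain of $f$, write

$$w^+=v(\alpha)^2=w-\alpha v\psi'(v)+\alpha^2d_xd_s,$$

and define

$$P=\sum_i\phi'(w_i^+)v_i\psi'(v_i),\qquad E=\sum_i\phi'(w_i^+)[d_x]_i[d_s]_i,$$

$$B=\sum_iB_i,\qquad B_i=\phi(w_i)-\phi(w_i^+)-\phi'(w_i^+)(w_i-w_i^+)\ge0.$$

Direct substitution gives

$$f'(\alpha)=-P+2\alpha E,\qquad -f(\alpha)=B+\alpha P-\alpha^2E=B+\frac\alpha2\bigl(P-f'(\alpha)\bigr).\tag{4.1}$$

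LEMMA 4.2. *We have $P\ge\Psi-2\kappa B$.*

PROOF. We show that the $i$th term $P_i$ of $P$ is at least $\psi(v_i)-2\kappa B_i$. This is clear if $v_i=1$. Otherwise let $\xi=\phi'(w_i^+)(w_i-1)$, so that $P_i=\lambda(v_i)\xi$. The tangent to $\phi$ at $w_i^+$ is at most $\phi(1)=0$ at the point $1$. Therefore

$$B_i\ge\psi(v_i)-\xi.$$

If $\xi\ge0$, then $P_i\ge\xi\ge\psi(v_i)-B_i$ by Lemma 3.1(iv).

Suppose that $\xi<0$, and that $v_i>1$ or $|\psi'(v_i)|\le1$. Then

$$\lambda(v_i)\le\frac{\psi'(v_i)}{v_i-1}\le\psi''(\min\{v_i,1\})\le\kappa,$$

so $P_i\ge\kappa\xi\ge\psi(v_i)-\kappa B_i$.

Finally, suppose that $\xi<0$, $v_i<1$ and $|\psi'(v_i)|>1$. Then $0<\phi'(w_i^+)<1/2$ and $B_i\ge\psi(v_i)$. Moreover,

$$\tfrac12\psi'(v_i)^2=\int_{v_i}^1|\psi'|\psi''\le\psi''(v_i)\psi(v_i)\le\kappa|\psi'(v_i)|\psi(v_i).$$

Hence $P_i\ge-|\psi'(v_i)|/2\ge-\kappa\psi(v_i)\ge\psi(v_i)-2\kappa B_i$. □

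The next lemma is the main estimate.

LEMMA 4.3. *Let $\alpha$ be accurate, and put $D=-f(\alpha)$ and $G_+=\|\nabla\Psi(v(\alpha))\|$. Then*

$$D\ge\frac{\Psi}{32\kappa}\qquad\text{or}\qquad D\,G^2G_+\ge\frac{r\Psi^2}2.$$

PROOF. Suppose that the first inequality fails, so that $D^*<\Psi/(16\kappa)$. Evaluate $P$, $E$ and $B$ at the step $a=\min\{\alpha,1/(2\kappa)\}$, and let $Q=P-f'(a)$. Lemma 4.2 and (4.1) give

$$P\ge\Psi+2\kappa f(a)+\kappa aQ\ge\tfrac78\Psi+\kappa aQ.$$

By convexity, $f'(a)\le f'(\alpha)\le\Psi/2$. Thus $(1-\kappa a)Q\ge3\Psi/8$, which implies $Q\ge3\Psi/8$ and $P\ge7\Psi/8$.

By (4.1), $aQ/2\le D^*$. Hence $a<1/(3\kappa)$, and so $a=\alpha$.

Now $2\alpha E=P+f'(\alpha)>0$, and (4.1) yields

$$D\ge\frac\alpha2\bigl(P-f'(\alpha)\bigr)=\frac{P^2-f'(\alpha)^2}{4E}\ge\frac{\Psi^2}{8E}.$$

Since $v_i(\alpha)>r$, we have $|\phi'(w_i^+)|\le G_+/(2r)$. Also $\sum_i|[d_x]_i[d_s]_i|\le G^2/2$. Therefore $E\le G^2G_+/(4r)$, and the second inequality follows. □

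THEOREM 4.4. *Let $\psi$ be admissible and let (3.2) hold. With accurate step sizes, each update of $\mu$ is followed by at most*

$$40\,\kappa^{3/4}r^{-1/4}\,\bar\Psi^{1/2}+64\,\kappa\log\bar\Psi+1$$

*iterations.*

PROOF. Group the iterations into consecutive pairs, leaving at most one over. Consider a pair that starts at the value $\Psi$ and produces decreases $D$ and $D_+$. Apply Lemma 4.3 to its first iteration.

Under the first alternative, that iteration multiplies $\Psi$ by at most $1-1/(32\kappa)$ and leaves it above $1$. This happens for at most $32\kappa\log\bar\Psi$ pairs.

Under the second alternative, Lemma 4.1 and (2.3) give $G\le16\kappa D$ and $G_+\le16\kappa D_+$. Hence $D^3D_+\ge r\Psi^2/(2^{13}\kappa^3)$, and

$$D+D_+\ge\tfrac1{10}r^{1/4}\kappa^{-3/4}\sqrt\Psi.$$

Such a pair reduces $\sqrt\Psi$ by at least $r^{1/4}\kappa^{-3/4}/20$. There are at most $20\kappa^{3/4}r^{-1/4}\bar\Psi^{1/2}$ of these pairs. □

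THEOREM 4.5. *With accurate step sizes, and in particular with exact line search, the large-update method has the following iteration bounds:*

(i) *$\mathcal O(\sqrt n(\log n)^{3/4}\log(n/\epsilon))$ for (1.2), and for (1.3) with $p=\Theta(\log n)$, $q=1$;*

(ii) *$\mathcal O(\sqrt n(\log n)^{3/4}(\log\log n)^{7/4}\log(n/\epsilon))$ for (1.3) with $p=q=1$.*

PROOF. There are at most $1+\theta^{-1}\log(n/\epsilon)$ updates. In case (i), Lemma 3.2 gives $1/r=\mathcal O(1)$ and $\kappa=\mathcal O(\log n)$. In case (ii), it gives $1/r=\mathcal O(\log\log n)$ and $\kappa=\mathcal O(\log n(\log\log n)^2)$. Apply Theorem 4.4. □

## 5. Lower bounds

Until the end of Theorem 5.4, $\psi$ is the kernel (1.3) with

$$q=1,\qquad p=\log(1+2\sqrt{2n}),$$

as in [4, Remark 4.14]. We take $\tau=n$, fix $\theta\in(0,1/3]$, and let $n$ be large. Implied constants depend at most on $\theta$, and all estimates are uniform in the iteration number.

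In the construction, one coordinate and a copy of it dominate the gradient. The step that raises this coordinate lowers another, through the product $d_xd_s$, and that stops the line search. An occasional long step prepares a new supply of coordinates that are easy to lower.

**Levels and slopes.** We call $v_i$ the *level* of coordinate $i$ and $-\psi'(v_i)$ its *slope*. Let $t(\nu)$ be the level with slope $\nu\ge0$. By (3.1), $-\psi'(1/2)>n^{4/5}$, and $\psi''/|\psi'|=\Theta(p)$ on $[1/2,t(1)]$. Hence

$$t(\nu')>\tfrac12,\qquad t(\nu)-t(\nu')=\Theta\bigl(p^{-1}\log(\nu'/\nu)\bigr)\qquad(1\le\nu<\nu'\le n^{4/5}).\tag{5.1}$$

Also $t(\sqrt n)=1/(1+\log2)+o(1)$. On $[t(1),\infty)$ we have $\psi''=\mathcal O(p)$, so $1-t(1)=\Omega(1/p)$.

**The schedule.** Put

$$L=\lceil p^2\rceil,\qquad \eta=e^{-p^{1/3}},\qquad N=\lfloor n^{3/5}\rfloor,\qquad T=\Bigl\lfloor\frac{\theta\sqrt n\,p^{3/4}}{7\log p}\Bigr\rfloor.$$

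Thus $\eta$ is eventually smaller than any fixed power of $1/p$ and larger than any fixed negative power of $n$.

Step $k\in\{0,\dots,T-1\}$ is *long* if $L$ divides $k$, and *short* otherwise. Its size will be

$$\alpha_k=\frac p{\sqrt n}\quad\text{(long)},\qquad \alpha_k=\frac{\log p}{p^{3/4}\sqrt n}\quad\text{(short)}.$$

Then $\sum_k\alpha_k\le\theta/3$. We describe the iterates after the first update, with $c$, $y$ and $s$ rescaled so that $\mu=1$.

**The coordinates.** Split the coordinates into a set $I$ of size $N$, a copy $I'$ of $I$, and the remaining set $J$. On $I'$ we repeat everything done on $I$, with $x$ and $s$ interchanged.

On $J$ we start with $x_i=s_i$ and $v_i^2=3(1+\theta)$, and we always take $\Delta s_i=0$. Step $k$ multiplies $v_i^2$ by a factor in $[1-\alpha_k,1]$. Throughout the $T$ steps, therefore,

$$3(1+\theta/2)\le v_i^2\le4\qquad(i\in J).\tag{5.2}$$

Inside $I$ reserve distinct *sites* $a_0,\dots,a_{T+L}$. Among the other coordinates reserve disjoint *buffers* $Z_{jk}$ of size $\lfloor n^{1/20}\rfloor$, for $0\le j<T$ and $j\le k\le j+L$. There is room for these. Let $z_{jk}$ be the indicator vector of $Z_{jk}$, normalized to length one.

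Initially $x_i=s_i=1$ on $I$, except that $x_i=s_i=t(p^{1/4}\sqrt n)$ at $a_0$. A coordinate is *untouched* as long as all directions have vanished on it. The coordinates of $I$ have the following roles.

- The *leader* in step $k$ is $a_k$. Its slope is denoted by $\gamma_k$.
- The *targets* of a long step $k$ are the untouched sites $a_{k+1},\dots,a_{k+L}$. The only target of a short step $k$ is $a_{k+1}$.
- A site is *waiting* if it has been a target but has not yet become the leader. There are no waiting sites at the start of a long step.
- A coordinate is *idle* if it is neither the leader nor waiting.

**The orthogonality conditions.** On $I$ write $d=-\psi'(v)$. We specify a direction by a vector $u$, through $d_x=(d+u)/2$ and $d_s=(d-u)/2$. With $\bar v=v+\alpha_kd/2$, the new levels satisfy

$$(v^+)^2=\bar v^2-\alpha_k^2u^2/4.\tag{5.3}$$

Since $\alpha_k\psi''(1)=o(1)$, we have $\bar v_i\ge\min\{v_i,1\}$. We require

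$$(\Delta x_I^j)^T\Delta s_I^k+(\Delta x_I^k)^T\Delta s_I^j=0\qquad(j\le k).\tag{5.4}$$

At iterate $k$, let $\tilde d^j$ and $\tilde u^j$ be the sum and difference of $v\Delta x^j/x$ and $v\Delta s^j/s$ on $I$. If $d^j,u^j$ are the vectors used in step $j$, and $x/s$ has been multiplied by $e^{2\chi}$ between iterates $j$ and $k$, then

$$\tilde d^j=d^j\cosh\chi-u^j\sinh\chi,\qquad \tilde u^j=u^j\cosh\chi-d^j\sinh\chi.\tag{5.5}$$

Condition (5.4) for step $k$ becomes

$$u^T\tilde u^j=d^T\tilde d^j\quad(j<k),\qquad\|u\|=\|d\|.\tag{5.6}$$

**The induction.** We maintain the following properties at the start of step $k$.

(a) $\gamma_k=\Theta(p\sqrt n)$ if the preceding step was long, and $\gamma_k=\Theta(p^{1/4}\sqrt n)$ otherwise.

(b) Every waiting site has slope between $\frac12p^{-10}\sqrt n$ and $2p^{-10}\sqrt n$.

(c) Every idle level is at most $p^2$, and the part $d''$ of $d$ on the idle coordinates satisfies $\|d''\|\le\eta\sqrt n$.

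They hold for $k=0$. They imply that all levels exceed $1/2$, that $\gamma_k\le\|d\|\le2\gamma_k$, and that

$$\alpha_k\gamma_k=\Omega(p^{-1/2}\log p),\qquad \alpha_k\gamma_k=\mathcal O(p^{5/4}).\tag{5.7}$$

In a long step, $\alpha_k\gamma_k=\Theta(p^{5/4})$.

Step $k$ depends on a parameter $\gamma\in[\sqrt n,p^2\sqrt n]$. Prescribe the new level $t(\gamma)$ for $a_{k+1}$, and $t(p^{-10}\sqrt n)$ for every other target. By (5.3), this determines $u_i>0$ on the targets. By (5.1),

$$\alpha_k^2u_i^2=\Theta(1)\quad\text{(long)},\qquad \alpha_k^2u_i^2=\Theta(p^{-1}\log p)\quad\text{(short)}.\tag{5.8}$$

Consequently, on the targets,

$$u_i=\mathcal O(p^{-5/4}\gamma_k)\quad\text{(long)},\qquad u_i=\mathcal O(\gamma_k/\sqrt{\log p})\quad\text{(short)}.\tag{5.9}$$

In the next three lemmas we assume that the earlier steps were constructed as described in those lemmas, and that (a)–(c) hold up to the start of step $k$.

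LEMMA 5.1. *The values on the targets extend to a vector $u$ that depends continuously on $\gamma$ and satisfies (5.6). The new iterate is positive. Every coordinate of $I$ that is not a target satisfies*

$$\alpha_k|u_i|\le2p\eta,\qquad \bar v_i-\alpha_k^2u_i^2/2\le v_i^+\le\bar v_i.\tag{5.10}$$

PROOF. Put $\sigma_{j,j+1}=1/2$, and $\sigma_{jl}=1/(2\sqrt L)$ for $j+1<l\le j+L$. We take $u=u_{(1)}+\dots+u_{(5)}$, defined as follows.

1. By (5.4) for the earlier steps, the families $(\tilde d^j)_{j<k}$ and $(\tilde u^j)_{j<k}$ have the same Gram matrix. Hence $\tilde d^j\mapsto\tilde u^j$ defines an isometry between their spans. Let $u_{(1)}$ be the image of the orthogonal projection of $d''$ onto the first span. Then $u_{(1)}^T\tilde u^j=(d'')^T\tilde d^j$ and $\|u_{(1)}\|\le\eta\sqrt n$. This vector vanishes on untouched coordinates.

2. Let $u_{(2)}$ be supported on the targets and give $u_{(1)}+u_{(2)}$ the prescribed values there. By (5.9), $\|u_{(2)}\|=o(\gamma_k)$.

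3. Let $W=\{j\ge0:k-L\le j<k\}$. Take $u_{(3)}=\sum_{l\in W}c_lz_{lk}$, where
$$\sum_{l\in W}c_l\,z_{lk}^T\tilde u^j=R_j:=(d-d'')^T\tilde d^j-u_{(2)}^T\tilde u^j\qquad(j\in W).\tag{5.11}$$

4. Let $u_{(4)}=\gamma_k\sum_{l=k+1}^{k+L}\sigma_{kl}z_{kl}$. Then $\|u_{(4)}\|^2\le\gamma_k^2/2$.

5. Let $u_{(5)}$ be the nonnegative multiple of $z_{kk}$ that makes $\|u\|=\|d\|$.

The supports of $u_{(4)}$ and $u_{(5)}$ are untouched. Directions with $j<k-L$ vanish on the supports of $d-d''$, $u_{(2)}$ and $u_{(3)}$. Thus (5.6) holds, provided that items 3 and 5 are possible. We now check that they are.

A step multiplies $x_i/s_i$ by $(\bar v_i+\alpha u_i/2)/(\bar v_i-\alpha u_i/2)$. In the earlier steps this factor lay in $[1,16]$ on targets, and was $1+\mathcal O(p\eta)$ elsewhere by (5.10). A site is a target at most twice. For $j\in W$, the vector $\chi$ in (5.5) is therefore $\mathcal O(1)$ on sites and $o(1)$ on buffers.

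Divide row $j$ of (5.11) by $\sigma_{jk}\gamma_j$. The diagonal entries become $1+o(1)$, by item 4 in step $j$. For $l\ne j$, the restrictions of $d^j$ and $u^j$ to $Z_{lk}$ have norm at most $\eta\sqrt n$, since only item 1 acted there in step $j$. The off-diagonal entries are thus $\mathcal O(p\eta)$. As $|W|\le L$, the matrix differs from the identity by $o(1)$ in norm.

Only the leader and the waiting sites contribute to $R_j$. Call this set $S$. The sum of the absolute values of the entries of $d$ and $u_{(2)}$ on $S$ is $\mathcal O(\gamma_k)$. By (5.5),

$$|R_j|=\mathcal O\Bigl(\gamma_k\max_{i\in S}\bigl(|d_i^j|+|u_i^j|\bigr)\Bigr).$$

Here $|d_i^j|\le2p^{-10}\sqrt n$. Also $|u_i^j|\le\eta\sqrt n$, unless $i$ was a target of step $j$. That requires $j=k-1$ or $j$ long, and $W$ contains at most one long step. Using (5.9),

$$\frac{|R_j|}{\sigma_{jk}\gamma_j}=\begin{cases}o(\gamma_k),&j=k-1,\\ \mathcal O(p^{-1/4}\gamma_k),&j<k-1\text{ and }j\text{ long},\\ \mathcal O(p^{-9}\gamma_k),&\text{otherwise.}\end{cases}$$

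Hence (5.11) has a unique solution, and $\|u_{(3)}\|=o(\gamma_k)$. It follows that

$$\|u_{(1)}+\dots+u_{(4)}\|^2\le(1/2+o(1))\gamma_k^2<\|d\|^2,$$

so item 5 is possible. All five parts are continuous in $\gamma$.

The entries of $u_{(3)},u_{(4)},u_{(5)}$ are $\mathcal O(\gamma_kn^{-1/40})$. With (5.7), this gives the first inequality in (5.10). The others follow from (5.3) and $\bar v_i>1/2$. Finally, $\bar v_i>\alpha_k|u_i|/2$ for every $i\in I$, so the new iterate is positive. □

LEMMA 5.2. *For every $\gamma\in[\sqrt n,p^2\sqrt n]$, properties (b) and (c) hold after step $k$.*

PROOF. A site that is waiting after step $k$ had slope $p^{-10}\sqrt n$ just after the last long step. By (b) and (5.10), its level has since changed by $\mathcal O(Lp^{-10})=o(1/p)$. Thus (b) follows from (5.1).

The leader becomes idle. By (5.7) and (5.10), its level rises by at least $p^{-1/2}$ and stays below $p^2$. By (5.1), $t(\eta^4\sqrt n)-t(\gamma_k)=\mathcal O(p^{-2/3})$, so its new level exceeds $t(\eta^4\sqrt n)$. Other idle levels cannot increase if they exceed $1$, and otherwise they increase by at most $p\eta$. All idle levels therefore remain at most $p^2$.

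To bound the idle slopes, define, for $1\le\nu\le\sqrt n$,

$$M(\nu)=\sum_{i\text{ idle}}(t(\nu)-v_i)_+.$$

Initially $M(\nu)=0$. We estimate its change in step $k$.

The buffers used in items 3–5 were untouched before step $k-L$. By (5.10), their levels stay above $1-2(L+1)p^2\eta^2>t(1)$, so they do not contribute. Sites that cease to be idle had level $1$ and did not contribute.

On the other idle coordinates $u=u_{(1)}$, so the losses $\alpha_k^2u_i^2/2$ in (5.10) total at most $p^2\eta^2$. If $v_i\ge t(\nu)$, then $\bar v_i\ge t(\nu)$. If $v_i<t(\nu)$, then $\bar v_i-v_i\ge\alpha_k\nu/2\ge\nu/(2p\sqrt n)$, while $t(\nu)-v_i\le1$.

The former leader contributes at most $1$, and contributes only when $\nu<\eta^4\sqrt n$. Altogether,

$$M^+(\nu)\le\Bigl(1-\frac{\nu}{2p\sqrt n}\Bigr)M(\nu)+\zeta(\nu),\qquad \zeta(\nu)=\begin{cases}2,&\nu<\eta^4\sqrt n,\\p^2\eta^2,&\nu\ge\eta^4\sqrt n.\end{cases}$$

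The same inequality held in every earlier step, so $M^+(\nu)\le2p\sqrt n\,\zeta(\nu)/\nu$.

By (5.1), an idle coordinate with slope at least $2\nu$ contributes $\Omega(1/p)$ to $M^+(\nu)$. The number of such coordinates is therefore $\mathcal O(p^2\sqrt n\,\zeta(\nu)/\nu)$. For $\nu=p^5\eta^2\sqrt n$ this bound is less than one. Sum over dyadic ranges of slopes, and use $0\le\psi'(t)\le t$ for levels $t\ge1$. After the step,

$$\|d''\|^2=\mathcal O\bigl(Np^4+p^2\eta^4n+p^9\eta^4n\bigr)\le\eta^2n.$$

This proves (c). □

LEMMA 5.3. *There is a $\gamma$ in $[\sqrt n,p^2\sqrt n]$ for which $f'(\alpha_k)=0$ and (a) holds after step $k$.*

PROOF. We have $f'(\alpha_k)=\sum_i\psi'(v_i^+)\dot v_i$, where $\dot v$ is the derivative of $v(\alpha)$ at $\alpha_k$. By (5.2) and Lemma 3.1(iii), (iv), the coordinates in $J$ contribute $-\Theta(n)$. The sets $I$ and $I'$ contribute equally. On $I$,

$$\dot v_i=\frac{\bar v_id_i/2-\alpha_ku_i^2/4}{v_i^+}.$$

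Since $v_i^+>1/2$ and $\bar v_i\le v_i^+ +\alpha_k|u_i|/2$,

$$\|\dot v_I\|\le\|d\|(1+\alpha_k\|d\|)=\mathcal O(p^{9/4}\sqrt n).$$

By Lemma 5.2, the new gradient on $I\setminus\{a_{k+1}\}$ has norm $\mathcal O(p^{-9}\sqrt n)$. These coordinates therefore contribute $o(n)$.

At $i=a_{k+1}$ we have $\psi'(v_i^+)=-\gamma$ and $|d_i|\le2p^{-10}\sqrt n$. By (5.8), $-\dot v_i=\Theta(\sqrt n/\beta)$, where $\beta=p$ in a long step and $\beta=p^{1/4}$ in a short step. Thus

$$f'(\alpha_k)=-\Theta(n)+\Theta(\gamma\sqrt n/\beta).$$

This is negative at $\gamma=\sqrt n$ and positive at $\gamma=p^2\sqrt n$. By continuity it has a zero, and every zero satisfies $\gamma=\Theta(\beta\sqrt n)$. The constants in this last estimate do not depend on those in (a), which enter only the $o(n)$ term. Hence (a) holds with the same constants in every step. □

THEOREM 5.4. *Let $\psi$ be (1.3) with $q=1$ and $p=\log(1+2\sqrt{2n})$. Let $\tau=n$, and fix $\theta\in(0,1/3]$. For every sufficiently large $n$, there are a problem (1.1) with real data and a strictly feasible point with $\Psi(\sqrt{x^0s^0})\le\tau$ for which the algorithm with exact line search performs*

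$$\Omega\Bigl(\frac{\sqrt n\,(\log n)^{3/4}}{\log\log n}\Bigr)$$

*iterations in the inner loop following the first update of $\mu$.*

PROOF. Lemmas 5.1–5.3 construct $T$ steps. On $(I,I',J)$ their directions are

$$\Delta x^k=(\Delta x_I^k,\Delta s_I^k,\Delta x_J^k),\qquad\Delta s^k=(\Delta s_I^k,\Delta x_I^k,0).$$

By (5.4), $(\Delta x^j)^T\Delta s^k=0$ for all $j,k$. Choose $A$ of full row rank whose null space is the span of the $\Delta x^k$. Every $\Delta s^k$ then lies in the row space of $A$.

Undo the normalization by multiplying all $s^k$ and $\Delta s^k$ by $1-\theta$. Put $b=Ax^0$, $c=s^0$ and $y^0=0$. The constructed directions solve (2.1) with $\mu=1-\theta$, so by uniqueness they are the directions of the algorithm. By Lemmas 3.1(v) and 5.3, exact line search chooses $\alpha_k$.

For $t\ge1$, we have $(t^2-1)/2-1/p\le\psi(t)\le(t^2-1)/2$. By (5.2), all constructed iterates satisfy

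$$\Psi\ge(n-2N)(1+3\theta/4-1/p)>n.$$

The inner loop therefore performs all $T$ steps.

It remains to check the starting point. Before the update, all levels are smaller by the factor $\sqrt{1-\theta}\ge\sqrt{2/3}$. The coordinates in $J$ then contribute at most $(1-3\theta^2/2)n$.

The reciprocal level of $a_0$ and its copy is at most $\sqrt{3/2}\,(1+\log2)+o(1)<2.08$. Each contributes at most $\exp(p(e^{1.08}-1))=\mathcal O(n^{0.98})$.

Each remaining coordinate contributes at most $\exp(p(e^{0.225}-1))=\mathcal O(n^{0.13})$, and there are fewer than $2n^{3/5}$ of them. The total is at most $n$. □

We close with the default step of [3, 4]. For any admissible $\psi$, let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\psi'/2$. The default step is $\tilde\alpha=1/\psi''(\rho(G))$.

PROPOSITION 5.5. *Let $\psi$ be admissible, $\tau=n$, and $H=\psi''(\rho(\sqrt{2n}))$. With the default step, the algorithm needs at least*

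$$(H-1)\log\frac n{121\epsilon}$$

*iterations on every problem and from every permitted starting point. For (1.3), $H-1\ge2p\sqrt{2n}$. If $\psi$ does not depend on $n$, then $H$ is not $\mathcal O(\sqrt n\log n)$.*

PROOF. In every iteration $G>\sqrt{2n}$, so $\tilde\alpha\le1/H$. By (2.2) and $\psi'(t)<t$, the iteration multiplies $x^Ts$ by at least $1-1/H$.

Initially, Lemma 3.1(iv) gives $\sum_i\log(x_is_i)\ge-3n$, whence $x^Ts\ge e^{-3}n$. At termination, $x^Ts\le\mu(\sqrt n+\sqrt{2n})^2<6\epsilon$. The first claim follows from $6e^3<121$ and $-\log(1-1/H)\le1/(H-1)$.

The second claim follows from (3.1), which gives $\psi''-1\ge p|\psi'|$ on $(0,1]$.

Finally, $\rho'(z)=-2/\psi''(\rho(z))$, and so

$$\int_0^\infty\frac{dz}{\psi''(\rho(z))}=\frac12.$$

If $H=\mathcal O(\sqrt n\log n)$ for a fixed kernel, monotonicity would give $\psi''(\rho(z))=\mathcal O(z\log z)$ as $z\to\infty$. The integral would then diverge. □

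## 6. Concluding remarks

For the kernel and the value of $p$ in [4], with $\tau=n$ and fixed $\theta\le1/3$, the worst-case number of iterations per update under exact line search is $\sqrt n(\log n)^{3/4}$, up to a factor $\mathcal O(\log\log n)$. Line search is thus provably faster than the default step, but it does not reach the $\mathcal O(\sqrt n)$ iterations that small-update methods need for the same reduction of $\mu$.

The lower bound is asymptotic and uses a specially chosen starting point. It concerns one update, and we have not shown that the worst case can recur in every update. It also remains open to remove the factor $\log\log n$ and to extend Lemma 4.3 to semidefinite optimization.
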